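# Meeting Time for Unbiased Quantized Consensus Over Static and Dynamic Networks, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the maximum expected time until unbiased quantized consensus makes a nontrivial update is determined, up to universal constant factors, on every connected undirected graph. This time is the meeting time of two tokens, and it can be smaller than the maximum hitting time by a factor of order $n$, the number of nodes. It is shown to have the order of the mixing time plus the largest effective resistance of a tree of nested vertex partitions. The resistors of the tree depend only on sizes of vertex sets and effective resistances in the network. The same characterization holds for two independent copies of any finite irreducible reversible continuous-time Markov chain. A single cover of the network can replace the tree at the cost of a factor $O(\log n)$, and this loss cannot be avoided. Finally, for every sequence of graphs that is fixed in advance and activated by Poisson clocks, the meeting time is characterized up to constants by the mixing time and the space-time hitting probabilities of one walker.

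## I. Introduction

Averaging is a basic task in sensor fusion, voting and load balancing. When the agents hold integers, as they do when memory is finite or the load is indivisible, they can in general agree only up to one unit. Kashyap, Başar and Srikant [2] introduced quantized gossip algorithms for this task. Most updates of these algorithms only exchange values. Progress is made when two values that differ by at least two arrive at the ends of an activated edge. The analysis therefore rests on the maximum expected time $\bar T(\mathcal G)$ until such an update, which is the meeting time of two tokens on the network $\mathcal G$.

Polynomial upper bounds for various protocols appear in [1], [3], [4], [5]. Spectral bounds are known for the related problems of majority [6], [7] and load balancing [8]. Etesami and Başar [1] had a stronger aim: an expression for $\bar T(\mathcal G)$, tight on every network, in terms of one walker and of effective resistances. Their Theorem 3 states that $\bar T(\mathcal G)$ is within a factor of two of the maximum hitting time. The upper bound has the correct form, but the lower bound can fail by a factor of order $n$ (Example 1 below). The problem they posed therefore needs a different answer.

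The same problem arises for general Markov chains. Aldous [9] bounded the meeting time of a reversible chain from above by its maximum hitting time, and more sharply by a harmonic mean of hitting times. The maximum hitting time gives the right order for transitive chains [10]. Further estimates appear in [11], and in [12] for dynamic graphs. Meeting times can also be expressed through the equations, the singular values or the Green kernel of the chain of *pairs* [13], [14], [15]. To our knowledge, no two-sided estimate in terms of volumes and resistances of the network itself was known. By contrast, geometric characterizations up to constants exist for the mixing time [16], [17] and the cover time [18].

In this paper we give such a characterization for the meeting time. Let $\mathcal G$ be connected, with $n$ vertices and $m$ edges. Take nested partitions $\mathcal P_1,\mathcal P_2,\dots$ of the vertex set $V$ and view them as a tree with root $V$. Join each cell $A\in\mathcal P_j$ to its parent by a resistor of value

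$$2^j\,nm\,\max\big\{\mathcal R(A\leftrightarrow V\setminus B):\ A\subseteq B,\ |B|\le 2^{-j}n\big\},$$

where $\mathcal R$ is effective resistance in $\mathcal G$ and an empty maximum is zero. Let $R^*$ be the largest resistance between the root and the leaves of such a tree, and let $\tau$ be the mixing time of one token. Our main result is

$$\bar T(\mathcal G)\asymp \tau+R^*,$$

with universal constants. We prove it for all finite irreducible reversible chains in continuous time, so it also covers nonuniform edge selection. For time-varying networks that are fixed in advance and activated by Poisson clocks, we give a two-sided estimate for each individual sequence of graphs, with no connectivity assumption. All these estimates concern the time until a nontrivial update. For a bounded range of initial values on a static network, they determine the time to reach consensus within a factor $O(\log n)$.

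The form of the result is suggested by Lyons' theorem on percolation and tree resistance [19], and by Peres' comparison of Brownian intersections with branching processes [20]. In [20] the tree comes from dyadic cubes. An arbitrary network has no such cubes, and the main work here is to construct the tree. We use the isotropy of spectral embeddings as in [21], the selection of doubling balls as in [22], and random thresholds as in [23]. The time-varying result combines the capacity estimate of [15] with an inequality of Wolff type [24].

Section II describes the protocol and its two walkers. Section III treats static networks, Section IV treats time-varying networks, and Section V concludes. Two geometric lemmas are proved in Appendix I, and the torus is worked out in Appendix II.

**Notations**: The letters $c,C$ denote positive universal constants, which may change from line to line and which we do not optimize. We write $a\asymp b$ if $cb\le a\le Cb$. For disjoint vertex sets $A$ and $B$, $\mathcal R(A\leftrightarrow B)$ is their effective resistance when all edges are unit resistors. The set on which a function $\chi$ is nonzero is $\operatorname{supp}\chi$. The Euclidean norm of a vector $y$ is $|y|$.

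## II. Unbiased Quantized Consensus

### A. Model

The agents are the $n\ge2$ vertices of a connected undirected graph $\mathcal G=(V,E)$ with $m$ edges, and each holds an integer. In each step one edge is drawn uniformly. If the values at its ends differ, one unit passes from the larger to the smaller. The update is *nontrivial* if they differed by at least two. A profile is in *consensus* if any two values differ by at most one.

We let each edge carry an independent Poisson clock of rate $1/m$. Steps then occur at rate one, so expected times equal expected numbers of steps.

### B. Relevant results on the time until a nontrivial update

Let $\bar T(\mathcal G)$ be the maximum, over profiles not in consensus, of the expected time until the first nontrivial update. Before that update, every step exchanges the values at the ends of an edge. We may thus regard the values as tokens, and say that two tokens *meet* when an edge joining them is activated. Then $\bar T(\mathcal G)$ is the maximum expected meeting time of two tokens [1], [2].

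For initial profiles of range at most $K$, where $K\ge2$, the worst expected time to consensus lies between $\bar T(\mathcal G)$ and $CK\bar T(\mathcal G)\log n$. The lower bound comes from profiles with values $0,1,\dots,1,2$. The upper bound is the union bound over pairs of extreme values in [5, proof of Theorem 3.11].

### C. Random walk interpretation

One token is a random walk that crosses each incident edge at rate $1/m$. Following [1], [5], we compare the two tokens (the *original* process) with two independent copies of this walk (the *virtual* process). The virtual walkers meet when they occupy the same vertex. Let $T^o$ and $T$ be the two meeting times, and let $M=\max_{x,y}\mathbb E_{x,y}T$.

**Lemma 1** (cf. [1], [5]). *For $x\ne y$ and $t\ge0$,*

$$\tfrac12\mathbb P_{x,y}(T\le t)\le\mathbb P_{x,y}(T^o\le t)\le\mathbb P_{x,y}(T\le t).$$

*This also holds for unequal or time-dependent edge rates. On a static network, $M\le\bar T(\mathcal G)\le2M$.*

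*Proof.* The two processes have the same rates, except that adjacent virtual walkers meet at twice the rate of the edge joining them. Give that edge an auxiliary clock of the same rate in the original process. The first ring of either clock has the law of $T$. With probability $1/2$, independently of the past, it is the real clock. This gives the first claim, and $M\le\bar T(\mathcal G)\le M+\bar T(\mathcal G)/2$. ∎

**Example 1.** Attach a pendant vertex $z$ to a vertex $v$ of a clique on $n-1$ vertices. The commute time between $v$ and $z$ is $nm$, and the hitting time from $z$ to $v$ is $m$. So the maximum hitting time is at least $(n-1)m$.

Let $a$ be the worst expected meeting time when both tokens start in the clique, and $b$ the worst when one starts at $z$. Two tokens in the clique meet at rate $1/m$, and one of them leaves it at rate at most $1/m$. Hence $a\le m+b/2$ and $b\le m+a$, which gives $\bar T(\mathcal G)\le4m$. The proof of the lower bound in [1, Theorem 3] takes hitting times to be symmetric, which they are not here.

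## III. Main Results for Static Networks

In this section we consider any irreducible continuous-time chain on a finite set $V$, $|V|\ge2$, with rates $Q(x,y)$, that is reversible with respect to $\pi$. As above, $T$ is the meeting time of two independent copies and $M=\max_{x,y}\mathbb E_{x,y}T$. Write $-L$ for the generator, $P_t=e^{-tL}$, and $k_t(x,y)=P_t(x,y)/\pi(y)$. Inner products are taken in $L^2(\pi)$, or in $L^2(\pi\otimes\pi)$ for functions of pairs. The Dirichlet form of a scalar or vector valued function is

$$\mathcal E(f)=\tfrac12\sum_{x\ne y}\pi(x)Q(x,y)\,|f(x)-f(y)|^2 .$$

The mixing time $\tau$ is the least $t$ with $\max_{x,y}\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\le1/2$.

**Definition 1.** For $\emptyset\ne A\subseteq B\subsetneq V$, let $\operatorname{cap}(A,B)$ be the minimum of $\mathcal E(\chi)$ over functions with $\chi=1$ on $A$ and $\chi=0$ outside $B$. For $j\ge1$, let

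$$r_j(A)=\max\Big\{\frac{2^j}{\operatorname{cap}(A,B)}:\ A\subseteq B,\ \pi(B)\le2^{-j}\Big\},$$

with $r_j(A)=0$ if there is no such $B$.

For the unbiased protocol, $\pi$ is uniform and $1/\operatorname{cap}(A,B)=nm\,\mathcal R(A\leftrightarrow V\setminus B)$. So $r_j(A)$ is the resistor described in Section I.

**Definition 2.** Let $J=\lfloor\log_2(1/\min_x\pi(x))\rfloor$. A *partition tree* is a sequence $\mathcal P=(\mathcal P_1,\dots,\mathcal P_J)$ of partitions of $V$, each refining or equal to the previous one. Its *resistance* is

$$R(\mathcal P)=\min_\nu\sum_{j=1}^J\sum_{A\in\mathcal P_j}r_j(A)\,\nu(A)^2,\tag{1}$$

where $\nu$ ranges over probability measures on $V$. We put $R^*=\max_{\mathcal P}R(\mathcal P)$.

By Thomson's principle, (1) is the effective resistance from the root to the last level of the tree. It can be evaluated by the series and parallel laws.

The proof that $M\asymp\tau+R^*$ has the following stages. We first show that the Laplace transform of $T$, viewed as a kernel in the two starting points, is positive semidefinite. It supplies a measure $\nu$ that bounds the resistance of every tree. For the converse, we group its eigenfunctions by the size of their eigenvalues. Each group embeds $V$ in a Euclidean space, where we find balls of small volume and small total conductance. Finally, we arrange the balls of all these embeddings into one tree.

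**Lemma 2.** *For $\alpha>0$, let $u(x,y)=\mathbb E_{x,y}e^{-\alpha T}$ and $q_\alpha=\mathbb E_{\pi\otimes\pi}e^{-\alpha T}$.*

*(a) There is a probability measure $\nu_\alpha$ on $V$ such that, for every $x$,*

$$\sum_z\nu_\alpha(z)\int_0^\infty e^{-\alpha t}k_t(x,z)^2\,dt=\frac1{\alpha q_\alpha}.$$

*(b) There are orthonormal functions $\varphi_a$ and numbers $\lambda_a>0$ such that*

$$\sum_a\lambda_a\varphi_a(x)^2=1\ \text{ for all }x,\qquad \alpha\sum_a\lambda_a^2+2\sum_a\lambda_a^2\,\mathcal E(\varphi_a)=\alpha q_\alpha .$$

*Proof.* Let $\mathbf L=L\otimes I+I\otimes L$ and $d=(\alpha+\mathbf L)u$. By the Markov property, $d$ vanishes off the diagonal. It is positive on the diagonal, where $u$ takes its maximum value $1$. Since $\mathbf L1=0$,

$$\langle u,d\rangle=\langle1,d\rangle=\alpha q_\alpha.\tag{2}$$

Thus $\nu_\alpha(z)=\pi(z)^2d(z,z)/(\alpha q_\alpha)$ is a probability measure. Inverting $\alpha+\mathbf L$ gives

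$$u(x,y)=\alpha q_\alpha\sum_z\nu_\alpha(z)\int_0^\infty e^{-\alpha t}k_t(x,z)k_t(y,z)\,dt .$$

Setting $y=x$ proves (a). The formula also shows that $u$ is positive semidefinite, so $u(x,y)=\sum_a\lambda_a\varphi_a(x)\varphi_a(y)$ with $\lambda_a>0$ and $\varphi_a$ orthonormal. The first identity in (b) is $u(x,x)=1$. The second follows by substituting this expansion into $\langle u,(\alpha+\mathbf L)u\rangle$ and using (2). ∎

**Theorem 1.** *Every partition tree satisfies $R(\mathcal P)\le512\,\mathbb E_{\pi\otimes\pi}T\le512M$.*

*Proof.* Let $\nu$ be a probability measure. Fix $A\in\mathcal P_j$ with $r_j(A)>0$, and a set $B$ attaining the maximum in Definition 1. Put $\rho=1/\operatorname{cap}(A,B)$ and $\beta=2^j/\rho$, and let $\chi:V\to[0,1]$ attain $\operatorname{cap}(A,B)$. Then

$$\langle\chi,(L+\beta)\chi\rangle\le\frac1\rho+\beta2^{-j}=\frac2\rho .$$

The function $h=\mathbf 1_A\,\nu/\pi-\nu(A)$ satisfies $\langle h,\chi\rangle\ge\nu(A)/2$, because $\pi(B)\le1/2$. The Cauchy–Schwarz inequality therefore gives

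$$\frac{\rho\,\nu(A)^2}8\le\langle h,(L+\beta)^{-1}h\rangle=\sum_{x,y\in A}\nu(x)\nu(y)\int_0^\infty e^{-\beta t}\,\hat k_t(x,y)\,dt,$$

where $\hat k_t=k_t-1$. The part of the right side on which $\hat k_t\le2^{j-4}$ is at most $\nu(A)^22^{j-4}/\beta=\rho\,\nu(A)^2/16$. Hence, for $\alpha\le\beta$,

$$r_j(A)\nu(A)^2\le16\sum_{x,y\in A}\nu(x)\nu(y)\int_0^\infty e^{-\alpha t}\,2^j\hat k_t(x,y)\,\mathbf 1\{2^j<16\hat k_t(x,y)\}\,dt .$$

Take $\alpha$ smaller than all the finitely many values of $\beta$, and sum over $A$ and $j$. The powers of two below a positive number $16\hat k$ add up to at most $32\hat k$. Therefore

$$R(\mathcal P)\le512\sum_{x,y}\nu(x)\nu(y)\int_0^\infty e^{-\alpha t}\,\hat k_t(x,y)^2\,dt .$$

Now $\hat k_t^2=k_t^2-1-2\hat k_t$, and the kernel $\hat k_t$ is positive semidefinite. With $\nu=\nu_\alpha$, Lemma 2(a) bounds the double sum by $(1-q_\alpha)/(\alpha q_\alpha)$. This tends to $\mathbb E_{\pi\otimes\pi}T$ as $\alpha\to0$. ∎

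The converse needs two lemmas, both proved in Appendix I. Put $\Delta=2^{11}$. The first lemma replaces an orthonormal system by cutoff functions with small supports. Its constants do not depend on the size of the system.

**Lemma 3.** *Let $y:V\to\mathbb R^N$ have orthonormal coordinate functions. There are families $\mathcal F_{\ell,s}$, indexed by integers $\ell$ and $s\ge0$, of functions $\chi:V\to[0,1]$, finitely many in total, with the following properties.*

*(a) If $2^\ell\le|y(x)|<2^{\ell+1}$, then $\chi(x)=1$ for some $s$ and some $\chi\in\mathcal F_{\ell,s}$.*

*(b) Every $\chi\in\mathcal F_{\ell,s}$ has $0<\pi(\operatorname{supp}\chi)\le4^{1-\ell}\Delta^{-s}$.*

*(c) Each vertex lies in the supports of at most $\Delta$ members of $\mathcal F_{\ell,s}$.*

*(d) For each $s$, $\ \sum_\ell4^\ell\sum_{\chi\in\mathcal F_{\ell,s}}\mathcal E(\chi)\le6\Delta\cdot256^{s+1}\,\mathcal E(y)$.*

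The second lemma turns overlapping cutoff functions into nested partitions. We write $A_j(x)$ for the cell of $\mathcal P_j$ that contains $x$.

**Lemma 4.** *Let $\chi_i:V\to[0,1]$ be finitely many functions. Let each have a level $j_i\in\{1,\dots,J\}$ with $\pi(\operatorname{supp}\chi_i)\le2^{-j_i}$, and a weight $f_i$ that is an integer power of two. Suppose that each vertex lies in the supports of at most $\Delta$ functions of any given level and weight. Let $W\subseteq V$ satisfy*

$$\sum_j\max\{f_i:\ j_i=j,\ \chi_i(x)=1\}\ge1\qquad\text{for all }x\in W,\tag{3}$$

*where an empty maximum is zero. Then there are nested partitions $\mathcal P_1,\dots,\mathcal P_J$ of $W$ and numbers $g_j(A)\ge0$, $A\in\mathcal P_j$, such that*

$$\sum_jg_j(A_j(x))\ge\frac17\ \text{ for all }x\in W,\qquad\sum_j\sum_{A\in\mathcal P_j}\frac{g_j(A)^2}{r_j(A)}\le C\sum_if_i^2\,2^{-j_i}\mathcal E(\chi_i).$$

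*Terms with $g_j(A)=0$ are omitted, and the other terms have $r_j(A)>0$.*

We can now construct a tree of large resistance.

**Theorem 2.** *If $q_\alpha\le2^{-14}$, then $R^*\ge c/(\alpha q_\alpha)$.*

*Proof.* Write $q=q_\alpha$. By Lemma 2(b), every $\lambda_a$ is at most $\sqrt q\le2^{-7}$. For an integer $b$, let $y_b$ be the vector of those $\varphi_a$ with $2^{-b-1}<\lambda_a\le2^{-b}$. Only values $b\ge7$ occur, and Lemma 2(b) gives

$$\sum_b2^{-b}|y_b(x)|^2\ge1\ \text{ for all }x,\qquad\sum_b4^{-b}\mathcal E(y_b)\le2\alpha q.\tag{4}$$

Apply Lemma 3 to each $y_b$, and call the resulting families $\mathcal F^b_{\ell,s}$.

Fix a vertex $x$. The indices $b$ with $|y_b(x)|<4$ contribute at most $16\sum_{b\ge7}2^{-b}<1/2$ to the first sum in (4). For each other $b$, Lemma 3(a) provides $\ell_b\ge2$, an index $s_b$, and a member of $\mathcal F^b_{\ell_b,s_b}$ that equals $1$ at $x$. Since $|y_b(x)|^2<4^{\ell_b+1}$, these indices satisfy $\sum_b2^{-b}4^{\ell_b}\ge1/8$. Hence there is an $s\ge0$ with

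$$\sum_{b:\,s_b=s}2^{-b}4^{\ell_b}\ge2^{-s-4}.\tag{5}$$

Choose one such $s$ for each vertex. This partitions $V$ into sets $W_0,W_1,\dots$.

Now fix $s$, and consider all members of the families $\mathcal F^b_{\ell,s}$ with $\ell\ge2$. Give such a member the level and weight

$$j=2\ell-2+11s,\qquad f=2^{s+5-b}\,4^\ell .$$

We check the hypotheses of Lemma 4 with $W=W_s$. By Lemma 3(b), the support is nonempty and has measure at most $2^{-j}$, so $1\le j\le J$. The level and weight determine $\ell$ and $b$, so Lemma 3(c) gives the overlap condition. In (5), the terms with a common value of $\ell_b$ add up to at most twice the largest of them. This gives (3).

We have $f^22^{-j}=4^6\,2^{-9s}\,4^{-b}\,4^\ell$. By Lemma 3(d) and (4),

$$\sum_if_i^2\,2^{-j_i}\mathcal E(\chi_i)\le C\,2^{-9s}\,256^s\sum_b4^{-b}\mathcal E(y_b)\le C\,2^{-s}\alpha q .$$

Apply Lemma 4 for each $s$, and take the union of the resulting partitions at each level. We obtain a partition tree $\mathcal P$ of $V$, with $\sum_jg_j(A_j(x))\ge1/7$ for every $x$ and $\sum_{j,A}g_j(A)^2/r_j(A)\le C\alpha q$. For every probability measure $\nu$, the Cauchy–Schwarz inequality yields

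$$\frac1{49}\le\Big(\sum_{j,A}g_j(A)\nu(A)\Big)^2\le C\alpha q\sum_{j,A}r_j(A)\nu(A)^2 .$$

So $R(\mathcal P)\ge c/(\alpha q)$. ∎

This brings us to the main result.

**Theorem 3.** *For every finite irreducible reversible continuous-time chain with at least two states,*

$$\frac{\tau+R^*}{514}\le M\le C\,(\tau+R^*).$$

*In particular, unbiased quantized consensus on any connected graph satisfies $\bar T(\mathcal G)\asymp\tau+R^*$.*

*Proof.* The coupling inequality and Markov's inequality give $\tau\le2M$. Together with Theorem 1, this proves the lower bound.

For the upper bound, reversibility and the Cauchy–Schwarz inequality give

$$k_{2\tau}(x,y)=\sum_z\pi(z)k_\tau(x,z)k_\tau(y,z)\ge\Big(\sum_z\pi(z)\min\{k_\tau(x,z),k_\tau(y,z)\}\Big)^2\ge\frac14 .$$

From any start, the law of the pair at time $2\tau$ therefore dominates $\frac1{16}\,\pi\otimes\pi$.

Let $\alpha=1/\tau$ and $p=\mathbb P_{\pi\otimes\pi}(T\le\tau)$. Two stationary walkers coincide at some time in $[i\tau,(i+1)\tau]$ with probability $p$. Thus $q_\alpha\le p\sum_{i\ge0}e^{-i}\le2p$. It follows that from any start the walkers meet within time $3\tau$ with probability at least $q_\alpha/32$, and so

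$$M\le96\,\tau/q_\alpha .$$

If $q_\alpha>2^{-14}$, this is at most $C\tau$. Otherwise it is at most $CR^*$ by Theorem 2. The last assertion follows from Lemma 1. ∎

**Remark 1.** Suppose that edge $e$ is selected with probability $p_e>0$. Then Theorem 3 and Lemma 1 apply with $Q(x,y)=p_{\{x,y\}}$ and uniform $\pi$. The characterization thus holds for every such edge distribution, a setting proposed in the conclusion of [1].

If a logarithmic factor is acceptable, the tree can be replaced by a single cover. Define

$$\mathcal C(\mathcal G)=\min\sum_i\frac{|B_i|}{\mathcal R(A_i\leftrightarrow V\setminus B_i)},$$

where the minimum is over families with $\bigcup_iA_i=V$, $\emptyset\neq A_i\subseteq B_i$ and $|B_i|\le n/2$.

**Corollary 1.** *For unbiased quantized consensus on any connected graph,*

$$c\Big(\tau+\frac{n^2m}{\mathcal C(\mathcal G)}\Big)\le\bar T(\mathcal G)\le C\Big(\tau+\frac{n^2m\log n}{\mathcal C(\mathcal G)}\Big).$$

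*The factor $\log n$ cannot be replaced by a factor of smaller order.*

*Proof.* Write $\mathcal C=\mathcal C(\mathcal G)$. In an optimal family we may take the $A_i$ disjoint, since shrinking $A_i$ does not decrease the resistance. Use this partition at every level. At the level $j$ with $n2^{-j-1}<|B_i|\le n2^{-j}$,

$$r_j(A_i)\ge\frac{n^2m\,\mathcal R(A_i\leftrightarrow V\setminus B_i)}{2|B_i|}.$$

The parallel law gives $R^*\ge n^2m/(2\mathcal C)$.

Conversely, take any partition tree, and give the edge above $A\in\mathcal P_j$ the flow capacity $1/r_j(A)\in(0,\infty]$. The cells below any cut between the root and the last level cover $V$, so the cut has capacity at least $\mathcal C/(n^2m)$. By the max-flow min-cut theorem, there is a probability measure $\nu$ with $r_j(A)\nu(A)\le n^2m/\mathcal C$ for all cells. Each level then contributes at most $n^2m/\mathcal C$ to (1). Hence $R^*\le Jn^2m/\mathcal C$, and Theorem 3 gives both bounds. The last assertion is proved in Appendix II. ∎

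## IV. Meeting Time over Time-Varying Networks

Let $\mathcal G(0),\mathcal G(1),\dots$ be graphs on $V$, fixed in advance and not necessarily connected. During $[t,t+1)$, each of the $m_t$ edges of $\mathcal G(t)$ is activated at rate $1/m_t$. This is the Poisson clock model of [5] with unbiased rates. It differs from the model of [1], where exactly one edge is drawn from each graph. Let $\bar T\in[1,\infty]$ be the supremum of the expected time until two tokens meet, over their positions and over integer starting times.

A set of vertices may now be a bottleneck at one time and not at the next, so we use subsets of space-time. Fix integers $s\le s'$ and let $S=V\times\{s,\dots,s'\}$. Let $X$ be one walker, uniformly distributed at time $s$. It stays uniformly distributed because the rates are symmetric. For $A\subseteq S$, let $p(A)$ be the probability that $(X_t,t)\in A$ for some integer $t$.

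**Definition 3.** For a probability measure $\nu$ on $S$, let

$$\mathcal W(\nu)=\sum_{j\ge0}4^j\max_{\mathcal A}\sum_{A\in\mathcal A}\nu(A)^2 .$$

The $j$th maximum is over families $\mathcal A$ of disjoint subsets of $S$ with $p(A)\le2^{-j}$ for each $A\in\mathcal A$. Put $\mathcal W(s,s')=\min_\nu\mathcal W(\nu)$.

We show that $1/\mathcal W(s,s')$ has the order of the meeting probability in $[s,s']$, by comparing both with an energy. For $z,z'\in S$, let

$$\Gamma(z,z')=n^2\,\mathbb P(X\text{ visits }z\text{ and }z'),\qquad\mathcal I(\nu)=\sum_{z,z'}\nu(z)\nu(z')\,\Gamma(z,z')^2 .$$

The next lemma is a special case of the Martin capacity estimate [15]. We include its short proof.

**Lemma 5.** *Let $p_d$ be the probability that two independent copies of $X$ visit a common point of $S$. Then $1\le p_d\min_\nu\mathcal I(\nu)\le2$.*

*Proof.* The variable $n^2\sum_z\nu(z)\mathbf 1\{\text{both visit }z\}$ has mean $1$ and second moment $\mathcal I(\nu)$. So $p_d\ge1/\mathcal I(\nu)$.

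Next let $\nu$ be the law of the first common point, conditioned on its existence. For each $z$, the Markov property gives

$$n^{-2}=p_d\sum_{z'\text{ not later than }z}\nu(z')\big(\Gamma(z',z)/n\big)^2 .$$

Average over $z$ with respect to $\nu$ and use the symmetry of $\Gamma$. This gives $\mathcal I(\nu)\le2/p_d$. ∎

**Lemma 6.** *Every probability measure $\nu$ on $S$ satisfies $\mathcal W(\nu)/8\le\mathcal I(\nu)\le28\,\mathcal W(\nu)$.*

*Proof.* Suppose $p(A)\le2^{-j}$. The second moment inequality for $n\sum_{z\in A}\nu(z)\mathbf 1\{X\text{ visits }z\}$ gives

$$2^j\nu(A)^2\le\sum_{z,z'\in A}\nu(z)\nu(z')\Gamma(z,z').$$

Pairs with $\Gamma\le2^{j-1}$ account for at most half of the left side. Therefore

$$4^j\nu(A)^2\le2\sum_{z,z'\in A}\nu(z)\nu(z')\,2^j\,\Gamma(z,z')\,\mathbf 1\{2^j<2\Gamma(z,z')\}.$$

Summing over disjoint sets $A$ and over $j$ gives $\mathcal W(\nu)\le8\,\mathcal I(\nu)$.

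For the other inequality, fix $j$ and let $U(z)=\{z':\Gamma(z,z')\ge2^{j+1}\}$. For $z=(x,t)$,

$$\Gamma\big(z,(X_{t'},t')\big)=n\,\mathbb P(X_t=x\mid X_{t'}).$$

As a process in $t'$, this is a martingale for $t'\le t$ and a reverse martingale for $t'\ge t$. It is nonnegative and has mean $1$. Two applications of Doob's inequality give $p(U(z))\le2^{-j}$.

Choose sets $A_1,A_2,\dots$ greedily. Let $A_i$ have the largest $\nu$-mass among the sets $U(z)\setminus(A_1\cup\dots\cup A_{i-1})$, and stop when this mass is zero. The $A_i$ are disjoint, satisfy $p(A_i)\le2^{-j}$, and cover every $U(z)$ up to a $\nu$-null set. For $z\in A_i$, the part of $U(z)$ that lies in $A_i\cup A_{i+1}\cup\cdots$ has mass at most $\nu(A_i)$. By the symmetry of $\Gamma$,

$$(\nu\otimes\nu)\{\Gamma\ge2^{j+1}\}\le2\sum_i\nu(A_i)^2 .$$

Since $\Gamma^2\le4+12\sum_{j\ge0}4^j\mathbf 1\{\Gamma\ge2^{j+1}\}$, we get $\mathcal I(\nu)\le4+24\,\mathcal W(\nu)$. Finally, the term $j=0$ with $\mathcal A=\{S\}$ shows that $\mathcal W(\nu)\ge1$. ∎

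Let $\tau$ now be the least integer $t$ such that, from every integer starting time and any two starting vertices, the laws of one walker after time $t$ are within $1/2$ in total variation. Let $\theta$ be the least integer $t\ge0$ with $\mathcal W(s,s+t)\le240$ for all $s$. Either is infinite if there is no such $t$.

**Theorem 4.** *Consider any sequence of graphs fixed in advance, with the Poisson clocks above. Place two tokens independently and uniformly at time $s$, and count them as having met if they start at the same vertex. The probability $p_o$ that they have met by time $s'$ satisfies*

$$\frac1{56\,\mathcal W(s,s')}\le p_o\le\frac{120}{\mathcal W(s,s')}.$$

*Moreover, $\bar T\asymp\tau+\theta$, and one side is finite exactly when the other is.*

*Proof.* Let $p_v$ be the probability that the virtual walkers coincide at some real time in $[s,s']$. Each jumps at rate at most one. After they first coincide, they stay together until the next integer time with probability at least $e^{-2}$. Thus $e^{-2}p_v\le p_d\le p_v$, and Lemma 1 gives $p_d/2\le p_o\le e^2p_d$. Lemmas 5 and 6 now give the first assertion, since $16e^2<120$.

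Suppose that $\bar T<\infty$, and let $t=\lceil2\bar T\rceil\le3\bar T$. From any start, the tokens meet within time $t$ with probability at least $1/2$, and so do the virtual walkers. The coupling inequality gives $\tau\le t$, and the first assertion gives $\theta\le t$.

Conversely, suppose that $\tau+\theta<\infty$. Uniformly placed virtual walkers meet within time $\theta$ with probability at least $1/(28\cdot240)>2^{-13}$. After time $15\tau$ from any start, their joint law is within $2^{-14}$ of uniform in total variation. By Lemma 1, the tokens therefore meet within time $15\tau+\theta$ with probability at least $2^{-15}$. Iterating gives $\bar T\le2^{15}(15\tau+\theta)$. ∎

## V. Conclusion

We have determined, up to universal constants, the maximum expected time until a nontrivial update of unbiased quantized consensus. On a connected static network it is the mixing time plus the largest resistance of a partition tree. The same formula describes the meeting time of every finite irreducible reversible continuous-time chain. For a sequence of networks fixed in advance and activated by Poisson clocks, the time is characterized by the mixing time and the space-time hitting probabilities of one walker.

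Three questions remain. The first is whether a nearly optimal tree can be found directly from the graph, without the eigenfunctions of the two-walker kernel. The second is whether the time-varying estimate can also be certified by a single tree. The third is whether Theorem 4 holds when exactly one edge is drawn from each graph.

## Appendix I: Omitted Proofs

*Proof of Lemma 3.* Let $B(x,\delta)=\{z\in V:|y(z)-y(x)|<\delta\}$. Fix $\ell$, and put

$$\delta_s=2^{\ell-1}16^{-s},\qquad\mu_s=4^{1-\ell}\Delta^{-s}.$$

Let $2^\ell\le|y(x)|<2^{\ell+1}$, and let $e=y(x)/|y(x)|$. Orthonormality gives $\sum_z\pi(z)(y(z)\cdot e)^2=1$. On $B(x,\delta_0)$ we have $y(z)\cdot e>2^{\ell-1}$, so $\pi(B(x,\delta_0))\le\mu_0$.

Define the *type* of $x$ to be the least $s\ge0$ with $\pi(B(x,\delta_{s+1}))>\mu_{s+1}$. It exists because each ball contains $x$. A vertex of type $s$ satisfies

$$\pi(B(x,\delta_s))\le\mu_s,\qquad\pi(B(x,\delta_s/16))>\mu_s/\Delta.\tag{6}$$

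Among the vertices with this $\ell$ and of type $s$, choose a maximal set of *centers* whose images under $y$ are at mutual distance at least $\delta_s/8$. Let $\mathcal F_{\ell,s}$ contain, for each center $v$, the function

$$\chi_v(z)=\min\Big\{1,\Big(2-\frac{8\,|y(z)-y(v)|}{\delta_s}\Big)_+\Big\}.$$

This function equals $1$ on $B(v,\delta_s/8)$ and has support $B(v,\delta_s/4)$. Maximality gives (a), and (6) gives (b).

Suppose that a vertex lies in the supports of $\chi_{v_1},\dots,\chi_{v_k}$. The balls $B(v_i,\delta_s/16)$ are disjoint and contained in $B(v_1,\delta_s)$. By (6), $k\mu_s/\Delta<\mu_s$. This proves (c).

For (d), fix $s$ and two vertices $x,z$. For $\chi\in\mathcal F_{\ell,s}$,

$$4^\ell\,(\chi(x)-\chi(z))^2\le4^\ell\,\frac{64}{\delta_s^2}\,|y(x)-y(z)|^2=256^{s+1}|y(x)-y(z)|^2 .$$

The left side is zero unless $x$ or $z$ lies in $\operatorname{supp}\chi$. On this support, $2^{\ell-1}<|y|<2^{\ell+2}$, and a given vertex satisfies this for at most three values of $\ell$. By (c), at most $6\Delta$ pairs $(\ell,\chi)$ contribute. Summing over $x,z$ with the weights of the Dirichlet form proves (d). ∎

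*Proof of Lemma 4.* Put

$$B_i=\operatorname{supp}\chi_i,\qquad\kappa_i=f_i\,2^{-j_i/4},\qquad\beta_i=f_i^2\,2^{-j_i}=\kappa_i^2\,2^{-j_i/2}.$$

Fix a strict total order $\succ$ on the indices such that $k\succ i$ implies $\kappa_k\ge\kappa_i$.

*Step 1: the partitions.* Choose independent thresholds $\vartheta_i$, uniform on $[1/2,1]$, and let $E_i=\{x:\chi_i(x)\ge\vartheta_i\}$. The *leader* of $x$ at level $j$ is the $\succ$-largest $i$ with $j_i\ge j$ and $x\in E_i$. If there is no such $i$, the leader is a blank symbol.

Two vertices of $W$ are in the same cell of $\mathcal P_j$ if they have the same leaders at levels $1,\dots,j$. These partitions are nested. If the leader of $A\in\mathcal P_j$ at level $j$ is an index $i$ with $j_i=j$, we say that $i$ *owns* $A$ and set $g_j(A)=f_i$. Otherwise we set $g_j(A)=0$.

*Step 2: the weight along each branch.* Let $x\in W$, $j_i=j$ and $\chi_i(x)=1$. Then $x\in E_i$, so $x$ has a leader $k$ at level $j$, with $\kappa_k\ge\kappa_i$ and $j_k\ge j$. The index $k$ is also the leader of $x$ at level $j_k$. Hence

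$$f_i\le2^{-(j_k-j)/4}f_k\le\sum_{j'\ge j}2^{-(j'-j)/4}\,g_{j'}(A_{j'}(x)).$$

Insert this in (3) and use $\sum_{d\ge0}2^{-d/4}<7$. This proves the first conclusion for every choice of thresholds.

*Step 3: overlaps.* Let $\mathcal H(i)=\{k:j_k<j_i,\ k\succ i\}$. For $k\in\mathcal H(i)$, put

$$\gamma_{ik}=(\beta_i/\beta_k)^{1/4}=(\kappa_i/\kappa_k)^{1/2}\,2^{-(j_i-j_k)/8}\le1,\qquad w_{ik}=\frac{\gamma_{ik}}{160\Delta}.$$

At a fixed level, the possible values of $\kappa$ form a geometric progression of ratio two. Each value is taken by at most $\Delta$ functions whose supports contain a given vertex $z$. Since $\sum_{d\ge1}2^{-d/8}\sum_{a\ge0}2^{-a/2}<40$, we have

$$\sum_{k\in\mathcal H(i):\ z\in B_k}\gamma_{ik}\le40\Delta\ \text{ for each }i,\qquad\sum_{i:\ k\in\mathcal H(i),\ z\in B_i}\gamma_{ik}\le40\Delta\ \text{ for each }k.\tag{7}$$

*Step 4: cutoff functions for the cells.* Fix $i$. Call $\sigma(x)=\{k\in\mathcal H(i):x\in E_k\}$ the *pattern* of $x$. Suppose that $i$ is the leader of $x$ at level $j_i$. Then the leader of $x$ at a level $j\le j_i$ is the $\succ$-largest element of $\{i\}\cup\{k\in\sigma(x):j_k\ge j\}$. So the pattern determines the cell, and different cells owned by $i$ have no pattern in common.

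Write $[a]=\min\{1,\max\{0,a\}\}$. For $\sigma\subseteq\mathcal H(i)$, define

$$\psi_{i,\sigma}=\min\Big\{[2\chi_i],\ \min_{k\in\sigma}\Big[1+\frac{\chi_k-\vartheta_k}{w_{ik}}\Big],\ \min_{k\in\mathcal H(i)\setminus\sigma}\Big[1-\frac{\chi_k-\vartheta_k}{w_{ik}}\Big]\Big\},$$

omitting empty minima. This function vanishes outside $B_i$, and it equals $1$ at each vertex of $E_i$ with pattern $\sigma$.

For a cell $A$ owned by $i$, the maximum of $\psi_{i,\sigma}$ over the patterns occurring in $A$ is admissible for $\operatorname{cap}(A,B_i)$. The energy of a maximum is at most the sum of the energies. Also $r_{j_i}(A)\ge2^{j_i}/\operatorname{cap}(A,B_i)>0$. Therefore

$$\sum_{j,A}\frac{g_j(A)^2}{r_j(A)}\le\sum_i\beta_i\sum_{\sigma\subseteq\mathcal H(i)}\mathcal E(\psi_{i,\sigma}).\tag{8}$$

*Step 5: averaging over the thresholds.* Let $N_i(z)$ be the number of sets $\sigma$ with $\psi_{i,\sigma}(z)>0$. In such a set, the membership of $k$ is forced unless $|\chi_k(z)-\vartheta_k|<w_{ik}$. This event has probability at most $4w_{ik}$, and it is impossible if $z\notin B_k$. By independence and (7),

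$$\mathbb EN_i(z)\le\mathbf 1_{B_i}(z)\prod_{k\in\mathcal H(i):\ z\in B_k}(1+4w_{ik})\le e\,\mathbf 1_{B_i}(z).$$

Fix two vertices $x,z$, and write $\nabla h=h(x)-h(z)$. The increment of a minimum of functions is at most the largest of their increments in absolute value. So

$$\sum_\sigma(\nabla\psi_{i,\sigma})^2\le\big(N_i(x)+N_i(z)\big)\Big(4(\nabla\chi_i)^2+\sum_{k\in\mathcal H(i)}\frac{(\nabla\chi_k)^2}{w_{ik}^2}\Big).$$

The last factor does not depend on the thresholds. Moreover,

$$\beta_i/w_{ik}^2=(160\Delta)^2\beta_k\gamma_{ik}^2\le(160\Delta)^2\beta_k\gamma_{ik}.$$

Multiply by $\beta_i$, take expectations, sum over $i$, and apply the second inequality of (7) at $x$ and at $z$. This gives

$$\mathbb E\sum_i\beta_i\sum_\sigma(\nabla\psi_{i,\sigma})^2\le C\sum_k\beta_k(\nabla\chi_k)^2 .$$

Summing over $x,z$ with the weights of the Dirichlet form, the right side of (8) has expectation at most $C\sum_k\beta_k\mathcal E(\chi_k)$. Some choice of thresholds satisfies this bound, which is the second conclusion. ∎

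## Appendix II: Tight Bounds for the Two-Dimensional Torus

Here we evaluate $R^*$ on the torus of side $2^p$, $p\ge3$, for which $n=4^p$, $m=2n$ and $\tau\asymp nm$. This completes the proof of Corollary 1.

Every set $U$ with $|U|\le n/2$ has at least $c\sqrt{|U|}$ boundary edges. By Cheeger's inequality, a function $\chi$ that vanishes outside a set $B$ with $|B|\le n/2$ satisfies

$$\sum_{\{x,z\}\in E}(\chi(x)-\chi(z))^2\ge\frac c{|B|}\sum_x\chi(x)^2 .$$

Hence $\mathcal R(A\leftrightarrow V\setminus B)\le C|B|/|A|$. It follows that $\mathcal C(\mathcal G)\ge cn$ and $r_j(A)\le Cn^2m/|A|$. With uniform $\nu$, each level of any tree contributes at most $Cnm$ to (1). So $R^*\le Cnm\log n$.

For the lower bound, let $\mathcal P_j$ be the partition into $4^i$ dyadic squares, where $i=\min\{p,2+\lceil j/2\rceil\}$. Consider a level $j=2i-4$ with $3\le i\le p$, and a square $A$ of side $h=2^{p-i}$. The function $(1-\operatorname{dist}_\infty(\cdot,A)/h)_+$ is supported on at most $16h^2=2^{-j}n$ vertices. Its squared increments over all edges add up to at most $C$. Thus $r_j(A)\ge c\,4^inm$. Since $\sum_A\nu(A)^2\ge4^{-i}$ for every $\nu$, each of these $p-2$ levels contributes at least $cnm$.

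Therefore $R^*\asymp nm\log n$, and Theorem 3 gives $\bar T(\mathcal G)\asymp n^2\log n$, in agreement with the classical result of Cox [25]. On the other hand, $\tau+n^2m/\mathcal C(\mathcal G)\le Cn^2$. So the logarithm in Corollary 1 is necessary.
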